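# OPTIMAL-ORDER CONVERGENCE OF A TRUNCATED LIU-STOREY METHOD WITH OVER-RELAXED ARMIJO LINE SEARCH FOR CONVEX FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a line search alone can give a nonlinear conjugate gradient method the optimal order of convergence $O(1/k^2)$ on convex functions with a bounded level set and a Lipschitz continuous Hessian. The coefficient is the LS (Liu-Storey) coefficient, truncated to lie between zero and the DY (Dai-Yuan) coefficient. The method is monotone, has no explicit restart and needs no problem constants. Its line search alternates runs of steps of nearly twice the exact length with short steps. If the function is also strongly convex and the condition number $\kappa$ is supplied, the number of iterations is $O(\sqrt\kappa\log(1/\varepsilon))$ plus a term independent of $\varepsilon$. The same orders hold for a restarted DY method whose directions stay in an arbitrarily narrow fixed cone around the steepest descent direction.

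**AMS Subject Classification:** 90C25, 90C30, 65K05

**Key Words:** convex optimization, Liu-Storey conjugate gradient, Dai-Yuan conjugate gradient, Armijo-type line search, accelerated convergence

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

for a smooth convex function $f$ with gradient $g$ and minimum value $f^*$. Write $f_k=f(x^k)$, $g_k=g(x^k)$ and $y_k=g_{k+1}-g_k$. A nonlinear conjugate gradient method is a recursion

$$x^{k+1}=x^k+\alpha_kd^k, \tag{2}$$

$$d^0=-g_0,\qquad d^{k+1}=-g_{k+1}+\beta_{k+1}d^k, \tag{3}$$

in which $\alpha_k>0$ comes from a line search. Two classical coefficients are those of Liu and Storey [9] and of Dai and Yuan [1]:

$$\beta^{LS}_{k+1}=\frac{g_{k+1}^Ty_k}{-g_k^Td^k},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{y_k^Td^k}.$$

Grippo and Lucidi [6] showed that a suitable line search makes the Polak-Ribière method globally convergent. Luo and Zhu [11] did this for the LS method, using a nonmonotone Armijo rule in order to admit larger steps and save evaluations. Their search backtracks from

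$$s_k=\frac{1-c}{L_k}\cdot\frac{-g_k^Td^k}{\|d^k\|^2},\qquad \tfrac12<c<1, \tag{4}$$

where $L_k\ge L_0$ estimates the Lipschitz constant of $g$. Such a step has length at most $\|g_k\|/(2L_0)$. On $f(x)=L_0x^2/(2N)$, the error after $N$ steps is therefore at least $L_0|x^0|^2/(8N)$, which is the order of steepest descent. It is natural to ask whether a line search can secure the order $O(1/k^2)$ that conjugate gradients have on quadratics and that Nesterov's method [14] has on smooth convex functions.

When only the gradient is assumed Lipschitz continuous, much of the evidence is negative. Das Gupta, Freund, Sun and Taylor [3] give examples on which classical formulas with exact line search do no better than steepest descent. Even exact minimization over the plane spanned by $g_k$ and $d^{k-1}$ is not uniformly accelerated [8]. Predetermined heavy-ball schedules also miss Nesterov's order [12].

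The known positive results leave the form (2)-(3) or have a weaker order. Karimi and Vavasis [7] switch to accelerated gradient steps when conjugate gradient steps make too little progress. For convex functions with Lipschitz Hessian, Tupitsa [18] obtains $O(1/k^2)$ by minimizing a cubic model over three-dimensional subspaces, using Hessian-vector products. Under Lipschitz continuity of the gradient and the Hessian, Liu, Zeng and Zhang [10] reach error $\varepsilon$ in $\widetilde O(\varepsilon^{-3/4})$ gradient steps with Chebyshev step sizes. We know of no published $O(1/k^2)$ bound on this class for (2)-(3) with a classical coefficient or a hybrid of classical coefficients.

In this paper we prove such a bound for the truncated LS coefficient

$$\beta_{k+1}=\max\{0,\min\{\beta_{k+1}^{LS},\beta^{DY}_{k+1}\}\}, \tag{5}$$

where $\beta^{DY}_{k+1}=+\infty$ if $y_k^Td^k=0$. Truncations of this kind go back to [17], [4] and [2]. Suppose that $f$ is convex, that its initial level set has radius $R$ about a minimizer, and that its gradient and Hessian have Lipschitz constants $L$ and $M$. Our line search then gives

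$$f_k-f^*\le C\,\frac{LR^2+\max\{M_0,4M\}R^3}{k^2},$$

where $M_0>0$ is an arbitrary initial guess for $M$ and $C$ is an absolute constant.

The mechanism is geometric. Twice the exact step on a quadratic returns to the same level surface, and the DY direction there is the mirror image of the old direction. By convexity, every such reflection turns the direction toward the minimizer. When a reflection becomes too oblique, we take a step of the form (4), and the LS coefficient then nearly erases the old direction. This increases the slope along the search direction, and one potential function shows that the gain pays for the lost memory.

Several ingredients are borrowed. Identity (13) below is from [1], and the self-restarting effect of short steps is used in [4], [6] and [11]. Over-relaxed exact steps for steepest descent on quadratics are studied in [16]. Doubling an estimate of $M$ comes from cubic regularization [15]. Hessian continuity is used in [13] to control the energy error of a heavy-ball method. The inner product of a velocity with $x^*-x$ is a familiar term in Lyapunov functions for momentum methods.

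The result has limits. It does not cover the untruncated LS coefficient, since the upper truncation is active at every reflection. Unlike the bound for Nesterov's method, it needs a Lipschitz Hessian. The constant $C$ from our proof is very large, and we make no claim about numerical performance.

Section 2 states the line search and shows that the method is well defined. Section 3 proves the convergence rates.

## 2. Over-Relaxed Armijo-Type Line Search

Fix a point $x^0$ that is not a minimizer, and two numbers $L_0,M_0>0$. We make two assumptions.

**Assumption H1.** The function $f$ is convex and twice continuously differentiable on $R^n$, and the level set $\mathcal L=\{x: f(x)\le f(x^0)\}$ is bounded.

Fix a minimizer $x^*$, and put $R=\max_{x\in\mathcal L}\|x-x^*\|$ and $\Gamma=\max_{x\in\mathcal L}\|g(x)\|$. Let $B$ be the closed ball about $x^*$ of radius $R+\sqrt{2\Gamma/M_0}+\Gamma/L_0$.

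**Assumption H2.** There are $L>0$ and $M\ge0$ such that

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(z)\|\le M\|x-z\|,\qquad \forall x,z\in B.$$

Since $B$ is compact, every $C^3$ function satisfying H1 also satisfies H2. The method does not use $L$, $M$ or $R$. We set

$$\bar L=\max\{L_0,2L\},\qquad \bar M=\max\{M_0,4M\}.$$

For a descent direction $d^k$, define

$$v^k=\frac{d^k}{\|d^k\|},\qquad p_k=-g_k^Tv^k,\qquad r_k=\frac{g_{k+1}^Tv^k}{p_k}.$$

Thus $p_k\in(0,\|g_k\|]$ is the downward slope at the start of step $k$, and $r_kp_k$ is the upward slope at its end. An exact line search would give $r_k=0$.

The line search returns a length $\tau_k$, and $\alpha_k=\tau_k/\|d^k\|$. It keeps two estimates $\hat L$ and $\hat M$, which are carried from one iteration to the next.

**Long Step.** Let $\delta\in(0,1]$ be given. Compute

$$h=\sqrt{\delta p_k/\hat M},\qquad \lambda=\frac{(g(x^k+hv^k)-g_k)^Tv^k}{h},$$

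and define $\tau>0$ and $\sigma$ by

$$\hat M\tau^2+\lambda\tau=(2-\delta)p_k,\qquad \sigma=\delta+\hat M\tau^2/p_k. \tag{6}$$

Accept $\tau_k=\tau$ and $\sigma_k=\sigma$ if

$$f_k-f(x^k+\tau v^k)\ge\tfrac14\sigma p_k\tau \tag{7}$$

and

$$(1-2\sigma)p_k\le g(x^k+\tau v^k)^Tv^k\le p_k. \tag{8}$$

Otherwise double $\hat M$ and repeat.

**Short Step.** Put $\tau=p_k/(10\hat L)$. Accept $\tau_k=\tau$ if

$$\|g(x^k+\tau v^k)-g_k\|\le p_k/10. \tag{9}$$

Otherwise double $\hat L$ and repeat.

By (6), $\lambda\tau=(2-\sigma)p_k$. On a strictly convex quadratic, the long step is therefore $2-\sigma$ times the exact step. The short step is (4) with $c=9/10$ and $L_k=\hat L$.

**Algorithm.**

*Step 0.* Choose a nonincreasing sequence $\delta_0,\delta_1,\dots$ in $(0,1]$. Set $d^0=-g_0$, $\hat L=L_0$, $\hat M=M_0$ and $k=i=0$. Declare the index $0$ long.

*Step 1.* If $k$ is long, take a long step with $\delta=\delta_i$ and set $i:=i+1$. Otherwise take a short step. Put $x^{k+1}=x^k+\tau_kv^k$.

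*Step 2.* If $g_{k+1}=0$, stop. Otherwise compute $d^{k+1}$ from (3) and (5).

*Step 3.* Declare $k+1$ short if $k$ is long and the test

$$r_k\ge\tfrac34\quad\text{and}\quad\|g_{k+1}\|^2\le2p_k^2 \tag{10}$$

fails. In all other cases declare $k+1$ long. Set $k:=k+1$ and go to Step 1.

Each trial step costs at most two gradients and one function value.

**Lemma 2.1.** *Assume H1 and H2. Then the Algorithm is well defined, $f_k$ is decreasing, and*

$$g_k^Td^k\le-\tfrac12\|g_k\|^2$$

*at every iteration. Moreover $\hat L\le\bar L$ and $\hat M\le\bar M$ throughout. Hence at most $\log_2(\bar L/L_0)+\log_2(\bar M/M_0)$ trial steps are rejected in the whole run.*

*Proof.* Suppose that $x^k\in\mathcal L$, that $g_k\ne0$ and that the descent inequality holds at $k$. This is true for $k=0$. Convexity gives $\lambda\ge0$, so in a long step both $h$ and $\tau$ are at most $\sqrt{2\Gamma/M_0}$. In a short step $\tau\le\Gamma/L_0$. All trial points therefore lie in $B$.

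Consider a long step. Put $\varphi(t)=f(x^k+tv^k)$ and $\ell(t)=-p_k+\lambda t$. Since $\sigma p_k=\hat M(h^2+\tau^2)$, for $0\le t\le\tau$ we have

$$|\varphi'(t)-\ell(t)|=t\left|\int_0^1\big(\varphi''(st)-\varphi''(sh)\big)\,ds\right|\le\frac M2\,t\,|t-h|\le\frac{M}{2\hat M}\,\sigma p_k .$$

From $\lambda\tau=(2-\sigma)p_k$ we obtain

$$\ell(\tau)=(1-\sigma)p_k,\qquad -\int_0^\tau\ell(t)\,dt=\tfrac12\sigma p_k\tau .$$

If $\hat M\ge2M$, then $|\varphi'-\ell|\le\sigma p_k/4$ on $[0,\tau]$, and (7) and (8) hold. So $\hat M$ is doubled only when $\hat M<2M$. An accepted long step decreases $f$ and has $r_k\le1$.

A short step is accepted whenever $\hat L\ge L$. By (9) it has $r_k\le-9/10$, and convexity gives $f_{k+1}\le f_k+r_kp_k\tau_k<f_k$.

It remains to check the new direction. We have

$$g_{k+1}^Td^{k+1}=-\|g_{k+1}\|^2+\beta_{k+1}r_kp_k\|d^k\|,\qquad y_k^Td^k=(1+r_k)p_k\|d^k\| .$$

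If $r_k\le0$, then $g_{k+1}^Td^{k+1}\le-\|g_{k+1}\|^2$ because $\beta_{k+1}\ge0$. If $0<r_k\le1$, then $\beta_{k+1}\le\beta_{k+1}^{DY}$ gives

$$g_{k+1}^Td^{k+1}\le-\frac{\|g_{k+1}\|^2}{1+r_k}\le-\tfrac12\|g_{k+1}\|^2 .$$

This completes the induction. □

## 3. Convergence Rate of the Algorithm

Put $F_k=f_k-f^*$. If the Algorithm stops, it has found a minimizer, and all later errors are read as zero. The lemmas below concern iterates that are not minimizers.

For a long index $k$, let $k^+$ be the next long index. Thus $k^+=k+1$ if (10) holds, and $k^+=k+2$ otherwise. We first describe the direction at $k^+$.

**Lemma 3.1.** *Assume H1 and H2, and let $k$ be long. Then*

$$\|g_k\|^2\le\tfrac52\,p_k^2. \tag{11}$$

*(i) If (10) holds, then $\beta_{k+1}=\beta^{DY}_{k+1}$, $r_kp_k\le p_{k+1}\le p_k$, and*

$$\frac{v^{k+1}}{p_{k+1}}=\frac{v^k}{p_k}-(1+r_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{12}$$

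*(ii) If (10) fails, then $p_{k+2}\ge0.89\,\|g_{k+1}\|$.*

*Proof.* Inequality (11) holds at $k=0$, where $p_0=\|g_0\|$. We assume it at $k$, and prove (i) or (ii) together with (11) at $k^+$.

(i) Write $g_k=-p_kv^k+u$ and $g_{k+1}=r_kp_kv^k+w$, with $u$ and $w$ orthogonal to $v^k$. By (11), $\|u\|^2\le\frac32p_k^2$. Using $u^Tw\le\frac7{12}\|u\|^2+\frac37\|w\|^2$ and $r_k\ge\frac34$, we get

$$g_{k+1}^Tg_k\le\left(\tfrac78-r_k\right)p_k^2+\tfrac37\|w\|^2\le\tfrac37\left(r_k^2p_k^2+\|w\|^2\right)=\tfrac37\|g_{k+1}\|^2 .$$

Therefore

$$g_{k+1}^Ty_k\ge\tfrac47\|g_{k+1}\|^2\ge\frac{\|g_{k+1}\|^2}{1+r_k}.$$

Dividing by $p_k\|d^k\|$ gives $\beta^{LS}_{k+1}\ge\beta^{DY}_{k+1}>0$. Hence $\beta_{k+1}=\beta^{DY}_{k+1}$, and

$$d^{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{1+r_k}\,\frac{v^k}{p_k},\qquad -g_{k+1}^Td^{k+1}=\frac{\|g_{k+1}\|^2}{1+r_k}.$$

Dividing the first equation by the second gives (12). Taking squared norms in (12) gives

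$$\frac1{p_{k+1}^2}=\frac1{p_k^2}+\frac{1-r_k^2}{\|g_{k+1}\|^2}. \tag{13}$$

Since $r_k\le1$ and $\|g_{k+1}\|\ge r_kp_k$, the right side lies between $1/p_k^2$ and $1/(r_kp_k)^2$. This proves the bounds on $p_{k+1}$. By (13) and (10),

$$\frac{\|g_{k+1}\|^2}{p_{k+1}^2}\le2+\frac7{16}<\frac52 .$$

(ii) Step $k+1$ is short, so $\|y_{k+1}\|\le p_{k+1}/10\le\|g_{k+1}\|/10$. Thus $\|g_{k+2}\|\ge0.9\,\|g_{k+1}\|$, and

$$\|d^{k+2}+g_{k+2}\|\le|\beta^{LS}_{k+2}|\,\|d^{k+1}\|\le\frac{\|g_{k+2}\|\,\|y_{k+1}\|}{p_{k+1}}\le\frac{\|g_{k+2}\|}{10}.$$

The angle between $d^{k+2}$ and $-g_{k+2}$ is therefore acute, with sine at most $1/10$. It follows that

$$p_{k+2}\ge0.99\,\|g_{k+2}\|\ge0.89\,\|g_{k+1}\|,$$

which also gives (11) at $k+2$. □

The next lemma is the main step. It holds whether the old direction is reflected or erased.

**Lemma 3.2.** *Assume H1 and H2. Let $k$ be long, and let $\|x^j-x^*\|\le\rho$ for $k\le j\le k^+$. For these $j$ define*

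$$\Psi_j=p_j\left(13\rho+(x^*-x^j)^Tv^j\right).$$

*Then $12\rho p_j\le\Psi_j\le14\rho p_j$, and*

$$\tfrac12F_{k^+}\le\Psi_{k^+}-\Psi_k+p_k\tau_k+120\,\rho\,\sigma_kp_k. \tag{14}$$

*Proof.* The bounds on $\Psi_j$ follow from the Cauchy-Schwarz inequality. By (8), $1-r_k\le2\sigma_k$. By monotonicity, convexity and (11),

$$F_{k^+}\le F_k\le\rho\|g_k\|\le2\rho p_k. \tag{15}$$

*Case 1: (10) holds.* Put $q=p_{k+1}/p_k\in[r_k,1]$ and $W=(x^*-x^{k+1})^Tv^k$. Then $|W|\le\rho$ and

$$\Psi_k=p_k(13\rho+W)+p_k\tau_k .$$

Multiplying (12) by $p_{k+1}^2$ and taking the inner product with $x^*-x^{k+1}$, we find

$$\Psi_{k+1}=p_k(13q\rho+q^2W)+(1+r_k)\frac{p_{k+1}^2}{\|g_{k+1}\|^2}\;g_{k+1}^T(x^{k+1}-x^*).$$

By convexity and (11) at $k+1$, the last term is at least $\frac74\cdot\frac25F_{k+1}\ge\frac12F_{k+1}$. Consequently

$$\Psi_{k+1}-\Psi_k+p_k\tau_k\ge\tfrac12F_{k+1}-\big(13(1-q)+1-q^2\big)\rho p_k\ge\tfrac12F_{k+1}-15(1-r_k)\rho p_k .$$

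Since $15(1-r_k)\le30\sigma_k$, this proves (14).

*Case 2: $\|g_{k+1}\|^2>2p_k^2$.* Lemma 3.1(ii) gives $p_{k^+}\ge0.89\sqrt2\,p_k\ge\frac54p_k$. By (15),

$$\Psi_{k^+}-\Psi_k\ge15\rho p_k-14\rho p_k\ge\tfrac12F_{k^+}.$$

*Case 3: $r_k<\frac34$.* Here $\sigma_k>\frac18$. By (15),

$$\Psi_{k^+}-\Psi_k\ge-14\rho p_k\ge\tfrac12F_{k^+}-15\rho p_k\ge\tfrac12F_{k^+}-120\,\rho\,\sigma_kp_k .\qquad\square$$

The last two terms of (14) are controlled by the decrease of $f$.

**Lemma 3.3.** *Assume H1 and H2. Let $k$ be long with parameter $\delta$, and put $D_k=f_k-f_{k+1}$. Then $p_k\tau_k\le4D_k/\delta$, and for every $\gamma>0$,*

$$\sigma_kp_k\le\gamma+8D_k\left(\frac{\delta L}{\gamma}+\sqrt{\frac{\bar M}{\gamma}}\right). \tag{16}$$

*Proof.* The first claim follows from (7) and $\sigma_k\ge\delta$.

Put $\eta=\sigma_kp_k$. By (6), $2p_k=\lambda\tau_k+\eta$. Since $\lambda\le L$ and $\delta\le1$,

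$$\eta=\delta p_k+\hat M\tau_k^2\le\tfrac12\delta L\tau_k+\tfrac12\eta+\bar M\tau_k^2 .$$

So $\eta\le2\delta L\tau_k$ or $\eta\le4\bar M\tau_k^2$. By (7), $\tau_k\le4D_k/\eta$. Hence

$$\eta^2\le8\delta LD_k\qquad\text{or}\qquad\eta^{3/2}\le8\sqrt{\bar M}\,D_k .$$

If $\eta\le\gamma$, then (16) is clear. If $\eta>\gamma$, then $\eta\le\eta^2/\gamma$ and $\eta\le\eta^{3/2}/\sqrt\gamma$, and (16) follows in both cases. □

Let $0=k_0<k_1<\cdots$ be the long indices, and put $E_i=F_{k_i}$. Two short steps are never consecutive, so $k_i\le2i$. We now bound the number of long steps needed to halve the error.

**Lemma 3.4.** *Assume H1 and H2. Let $a<b$ and $\varepsilon>0$ satisfy $\varepsilon\le E_b\le E_a\le2\varepsilon$, and let $\|x^k-x^*\|\le\rho$ for $k_a\le k\le k_b$. Then*

$$b-a\le\frac{17}{\delta_{b-1}}+2\cdot10^6\,\delta_a\frac{L\rho^2}{\varepsilon}+10^5\sqrt{\frac{\bar M\rho^3}{\varepsilon}}. \tag{17}$$

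*Proof.* We first note that

$$\|g(x)\|^2\le2L(f(x)-f^*),\qquad x\in\mathcal L. \tag{18}$$

Indeed, let $g(x)\neq0$, and let $T>0$ be the largest $t$ with $x-tg(x)\in\mathcal L$. For $0\le t\le T$, H2 gives

$$f(x-tg(x))\le f(x)-t\left(1-\tfrac12Lt\right)\|g(x)\|^2 .$$

At $t=T$ the left side equals $f(x^0)\ge f(x)$, so $T\ge2/L$. The choice $t=1/L$ proves (18).

By (18), $\Psi_{k_b}\le14\rho\|g_{k_b}\|\le28\rho\sqrt{L\varepsilon}$. Also $\Psi_{k_a}\ge0$ and

$$\sum_{i=a}^{b-1}D_{k_i}\le E_a-E_b\le\varepsilon .$$

Sum (14) over $k=k_a,\dots,k_{b-1}$, and apply Lemma 3.3 with $\gamma=\varepsilon/(480\rho)$. This gives

$$\frac{(b-a)\varepsilon}{2}\le28\rho\sqrt{L\varepsilon}+\frac{4\varepsilon}{\delta_{b-1}}+\frac{(b-a)\varepsilon}{4}+960\,\rho\varepsilon\left(\frac{480\,\delta_aL\rho}{\varepsilon}+\sqrt{\frac{480\,\bar M\rho}{\varepsilon}}\right).$$

With $X=L\rho^2/\varepsilon$, it follows that

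$$b-a\le112\sqrt X+\frac{16}{\delta_{b-1}}+1843200\,\delta_aX+3840\sqrt{480}\,\sqrt{\frac{\bar M\rho^3}{\varepsilon}} .$$

Now (17) follows from $112\sqrt X\le1/\delta_{b-1}+3136\,\delta_aX$ and $3840\sqrt{480}<10^5$. □

**Theorem 3.1.** *Assume H1 and H2, and run the Algorithm with $\delta_i=100/(i+100)$. There is an absolute constant $C$ such that*

$$f_k-f^*\le C\,\frac{LR^2+\bar MR^3}{k^2},\qquad k=1,2,\dots$$

*Proof.* For $\varepsilon>0$ put $S(\varepsilon)=\sqrt{(LR^2+\bar MR^3)/\varepsilon}$. We claim that

$$E_i\le\varepsilon\qquad\text{whenever } i\ge10^6S(\varepsilon). \tag{19}$$

This is clear for $\varepsilon\ge E_0$. It therefore suffices to prove it for $\varepsilon<E_0$, assuming it for $2\varepsilon$.

Write $S=S(\varepsilon)$. Since $E_0\le LR^2/2$, we have $S>1$. Put

$$a=\lceil10^6S/\sqrt2\,\rceil,\qquad b=\lceil10^6S\rceil .$$

By (19) for $2\varepsilon$, we have $E_a\le2\varepsilon$. Suppose that $E_b>\varepsilon$. Apply Lemma 3.4 with $\rho=R$, and note that $1/\delta_{b-1}\le1+b/100$ and $\delta_a\le100/a$. We obtain

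$$0.83\,b-a\le17+\frac{2\cdot10^8S^2}{a}+10^5S\le1.1\cdot10^5S .$$

On the other hand,

$$0.83\,b-a\ge\left(0.83-\frac1{\sqrt2}\right)10^6S-1\ge1.2\cdot10^5S .$$

This contradiction shows that $E_b\le\varepsilon$, and (19) follows by monotonicity.

By (19), $E_i\le10^{12}(LR^2+\bar MR^3)/i^2$ for $i\ge1$. For $k\ge2$ take $i=\lfloor k/2\rfloor\ge k/3$, so that $F_k\le E_i$. For $k=1$ use $F_1\le LR^2/2$. The theorem follows with $C=10^{13}$. □

**Remark 3.1.** The order $k^{-2}$ cannot be improved in a dimension-free bound for any method that stays in $x^0$ plus the span of the gradients it has computed. The Algorithm is such a method.

To see this, recall that the Chebyshev bound for linear conjugate gradients is attained [5]. For every $N\ge1$ and $\kappa>1$, there are a quadratic with spectrum in $[L/\kappa,L]$ and a starting point such that the least error on $x^0$ plus the $N$-th Krylov space is

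$$F_0\Big/T_N\!\left(\frac{\kappa+1}{\kappa-1}\right)^2,$$

where $T_N$ is the Chebyshev polynomial. For $\kappa=(N+1)^2$, this value of $T_N$ is at most $(1+2/N)^N\le e^2$. Since $R^2\le2\kappa F_0/L$, the error after $N$ gradient evaluations is at least $e^{-4}LR^2/(2(N+1)^2)$. A non-quadratic version is given in [18]. We do not claim that the term $\bar MR^3$ is necessary.

The next theorem covers strongly convex functions, from any starting point.

**Theorem 3.2.** *Assume H1 and H2, and suppose that $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal L$ for some $\mu>0$. Run the Algorithm with a constant parameter $\delta_i=\delta\in(0,1]$. There is an absolute constant $C$ such that, for $0<\varepsilon\le F_0/2$, we have $f_k-f^*\le\varepsilon$ whenever*

$$k\ge C\left[\left(\frac1\delta+\frac{\delta L}{\mu}\right)\log\frac{F_0}{\varepsilon}+\left(\frac{\bar M^2F_0}{\mu^3}\right)^{1/4}\right].$$

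*For $\delta=\sqrt{\mu/L}$, the factor in front of the logarithm is $2\sqrt{L/\mu}$.*

*Proof.* The growth condition and H2 give $\mu\le L$, so the last choice of $\delta$ is admissible.

Put $\varepsilon_l=2^{-l}F_0$, and let $i_l$ be the first index with $E_{i_l}\le\varepsilon_l$. Then $i_0=0$. Suppose that $a=i_{l-1}$ is finite. By the growth condition, all iterates from $k_a$ on lie within $\rho=2\sqrt{\varepsilon_l/\mu}$ of $x^*$. Lemma 3.4 applies to every $b>a$ with $E_b>\varepsilon_l$. Hence $i_l$ is finite, and

$$i_l-i_{l-1}\le1+\frac{17}\delta+8\cdot10^6\,\frac{\delta L}\mu+3\cdot10^5\cdot2^{-l/4}\left(\frac{\bar M^2F_0}{\mu^3}\right)^{1/4}.$$

Sum over $1\le l\le\lceil\log_2(F_0/\varepsilon)\rceil$, and use $\sum_{l\ge1}2^{-l/4}<6$ and $k_i\le2i$. □

Finally, the short steps can be replaced by explicit restarts. This gives a result for the DY coefficient itself.

**Restarted DY Method.** Fix $\omega\in(0,1]$ and set $d^0=-g_0$. At every iteration $k$ take a long step with $\delta=\delta_k$. In (3), use $\beta_{k+1}=\beta_{k+1}^{DY}$ if

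$$r_k\ge1-\frac\omega4\quad\text{and}\quad\|g_{k+1}\|^2\le(1+\omega)p_k^2, \tag{20}$$

and $\beta_{k+1}=0$ otherwise.

**Theorem 3.3.** *Assume H1 and H2. In the restarted DY method, $f_k$ is decreasing, and the angle $\theta_k$ between $d^k$ and $-g_k$ is acute and satisfies*

$$\tan^2\theta_k\le\tfrac32\,\omega .$$

*Theorems 3.1 and 3.2 hold for this method under their respective hypotheses, with constants $C$ that depend only on $\omega$.*

*Proof.* The proof of Lemma 2.1 used only $0\le\beta_{k+1}\le\beta^{DY}_{k+1}$, so it applies here. When (20) holds, (12), (13) and $r_kp_k\le p_{k+1}\le p_k$ follow from $\beta_{k+1}=\beta^{DY}_{k+1}$ as before. By (13) and (20),

$$1+\tan^2\theta_{k+1}=\frac{\|g_{k+1}\|^2}{p_{k+1}^2}\le1+\omega+1-r_k^2\le1+\tfrac32\omega .$$

When (20) fails, $\theta_{k+1}=0$. This proves the angle bound, and with it (11) and (15), where now $k^+=k+1$.

In the definition of $\Psi_j$, replace $13$ by $13/\omega$. We check the three cases of Lemma 3.2.

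If (20) holds, the computation of Case 1 gives

$$\Psi_{k+1}-\Psi_k+p_k\tau_k\ge\tfrac12F_{k+1}-\left(\frac{13}\omega+2\right)(1-r_k)\rho p_k\ge\tfrac12F_{k+1}-\frac{30}{\omega}\rho\,\sigma_kp_k .$$

If $\|g_{k+1}\|^2>(1+\omega)p_k^2$, then $p_{k+1}=\|g_{k+1}\|\ge(1+\omega/4)p_k$. Hence

$$\Psi_{k+1}-\Psi_k\ge\left[\left(1+\frac\omega4\right)\left(\frac{13}\omega-1\right)-\left(\frac{13}\omega+1\right)\right]\rho p_k\ge\rho p_k\ge\tfrac12F_{k+1}.$$

If $r_k<1-\omega/4$, then $\sigma_k>\omega/8$. Hence

$$\Psi_{k+1}-\Psi_k\ge\tfrac12F_{k+1}-\frac{15}\omega\rho p_k\ge\tfrac12F_{k+1}-\frac{120}{\omega^2}\rho\,\sigma_kp_k .$$

Thus (14) and the bounds $0\le\Psi_j\le14\rho p_j$ hold with $\rho/\omega^2$ in place of $\rho$. These are the only properties of $\Psi_j$ used in Lemma 3.4, and Lemma 3.3 is unchanged. So (17) holds with $\rho/\omega^2$ in place of $\rho$. The proofs of Theorems 3.1 and 3.2 then apply with the same substitution. □

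## References

[1] Y.H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177-182.

[2] Y.H. Dai, Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, *Ann. Oper. Res.*, **103** (2001), 33-47.

[3] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21-42.

[5] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.*, **33** (1979), 181-193.

[6] L. Grippo, S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Math. Program.*, **78** (1997), 375-391.

[7] S. Karimi, S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, *Math. Program. Comput.*, **16** (2024); arXiv:2111.11613.

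[8] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[9] Y. Liu, C. Storey, Efficient generalized conjugate gradient algorithms. Part 1: Theory, *J. Optim. Theory Appl.*, **69** (1991), 129-137.

[10] Y. Liu, Z. Zeng, J. Zhang, Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization, arXiv:2611.33931.

[11] Z. Luo, Z. Zhu, Convergence of Liu-Storey conjugate method with nonmonotone Armijo line search, *Int. J. Pure Appl. Math.*, **51** (2009), 249-256.

[12] J. Ma, J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.

[13] N. Marumo, A. Takeda, Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians, arXiv:2303.01073.

[14] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, **27** (1983), 372-376.

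[15] Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.*, **108** (2006), 177-205.

[16] M. Raydan, B.F. Svaiter, Relaxed steepest descent and Cauchy-Barzilai-Borwein method, *Comput. Optim. Appl.*, **21** (2002), 155-167.

[17] D. Touati-Ahmed, C. Storey, Efficient hybrid conjugate gradient techniques, *J. Optim. Theory Appl.*, **64** (1990), 379-397.

[18] N. Tupitsa, CaCuTe meets SESOP: better theory and practice with Lipschitz Hessians, arXiv:2610.06557.
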